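\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainresult}{Theorem (sketch)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W_n}
\newcommand{\A}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
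\newcommand{\st}{\,:\,}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bm{\varepsilon}}

\title[Optimal rates in stochastic generalized sampling]{The Optimal Rate of Stochastic Generalized Sampling for Every Pair of Systems and Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Generalized sampling approximates an element of a Hilbert space in a given $n$-dimensional subspace from finitely many of its frame coefficients. Finotti and Santacesaria recently proposed a stochastic version with the rate $n\log(2n/\delta)$, where $\delta$ is the failure probability. We determine the optimal rate for each individual pair of sampling system and reconstruction space, jointly in the accuracy and in $\delta$, down to the deterministic case $\delta=0$. It is the sum of $n$, a truncated sum of leverage scores, and the value of a fractional covering problem. The upper bound is attained with non-adaptive samples, and the lower bound holds for all adaptive nonlinear methods. They match up to a constant factor in the number of samples and a factor arbitrarily close to one in the error. For Fourier measurements and Legendre polynomials, the optimal number of samples for the error factor $(1+K^2)^{1/2}$ is of order $\min\{n\sqrt{\log(1/\delta)}/K,\,n^2/K^2\}$.
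\end{abstract}

\maketitle

\section{Introduction}

In many acquisition problems the measuring device fixes a system $\{s_j\}_{j\in\N}$ in a Hilbert space $\mathcal H$, and a signal $f$ is accessible only through the numbers $\ip f{s_j}$. The space $\W$ in which $f$ is to be approximated, of dimension $n$, is chosen for unrelated reasons. Generalized sampling (GS) \cite{AH} asks how many measurements are needed to find $\tilde f\in\W$ with
\begin{equation}\label{goal}
\|f-\tilde f\|\le(1+K^2)^{1/2}\,\|P_{\W^\perp}f\|
\end{equation}
for a moderate constant $K$. With deterministic measurements the answer depends strongly on the pair. It is of order $n^2$ for Fourier measurements and polynomials \cite{HG,AHS}.

Finotti and Santacesaria \cite[Theorem 3.1]{FS} draw a list $\Omega$ of $m$ independent indices and solve a weighted least-squares problem. With probability $1-\delta$ they obtain \eqref{goal} with a random constant $K=K_{n,\Omega}$, provided that
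\begin{equation}\label{FSrate}
m\ge\tfrac83R\,\|\Sigma\|\,\|\Sigma^{-1}\|^2\log(2n/\delta).
\end{equation}
Here $\Sigma$ is an $n\times n$ Gram matrix and $R\ge\tr\Sigma$ is a coherence, so the right-hand side is at least $\frac83n\log(2n/\delta)$. Condition \eqref{FSrate} does not bound $K_{n,\Omega}$ (see Remark~\ref{rem:K}). For a prescribed $K\le1$ and an orthonormal sampling basis, the best general rate known to us is $O(n\log(1/\delta)/K^2)$. It comes from repeating the method of Chen and Price \cite{CP}.

These are worst-case rates, and for a given pair they can be far from the truth. For example, they diverge as $\delta\to0$, although finitely many deterministic samples always suffice. The purpose of this paper is to find the true rate of every pair.

Suppose for now that $\{s_j\}$ is an orthonormal basis of $\mathcal H$, and let $\tau_j=\|P_{\W}s_j\|^2$. Call $T\subseteq\N$ \emph{critical} if some $w\in\W$ has more than the fraction $K^2/(1+K^2)$ of its energy in the coefficients indexed by $T$. Consider random sets that contain each index independently, with probabilities of our choice, and that miss any one critical set with probability at most $\delta$. Let $\Lambda(K,\delta)$ be the infimum of their expected sizes.

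\begin{mainresult}
Let $K$ be bounded and $0\le\delta\le1/16$. The least number of samples with which any method can guarantee \eqref{goal}, for each $f$ with probability at least $1-\delta$, is
\[
\Gamma(K,\delta)=n+\sum_{j\in\N}\min\{1,\tau_j/K^2\}+\Lambda(K,\delta),
\]
up to a factor arbitrarily close to $1$ in $K$, and up to a factor in the number of samples that is independent of $n$, $\delta$ and the two systems.
\end{mainresult}

The precise statement, for arbitrary frames, is Theorem~\ref{main}. In the definition of $\Lambda$ each critical set is tested separately, whereas a reconstruction has to deal with all directions of $\W$ at once. The main difficulty is to pass from one to the other without losing a logarithm.

Our contributions are the following.
\begin{itemize}
\item We prove matching upper and lower bounds for every pair. At fixed $K$ the rate never exceeds a constant multiple of \eqref{FSrate}. The error constant is prescribed in advance, and no inclusion of $\W$ in the sampling space is needed.
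\item We show that adaptive sampling gains at most constant factors, and that leverage scores do not determine the rate. Two spaces with the same scores can require $O(n+\log(1/\delta))$ and $\Omega(n\log(1/\delta))$ samples.
\item We evaluate the rate for the Fourier--Legendre problem. At fixed $K$ it is of order $\min\{n\sqrt{\log(1/\delta)},n^2\}$.
\end{itemize}
Our samples are dependent and our reconstruction is nonlinear. The results concern the number of measurements; we do not claim an efficient algorithm.

\subsection{Related Work}

\textit{Generalized Sampling.}
The deterministic theory was developed in \cite{AH,AHP}, where the optimality of GS for a given set of measurements is also studied. For the quadratic rate in the Fourier--Legendre problem see \cite{HG,AHS}. The stochastic framework and the formula for the Fourier--Legendre leverage scores are taken from \cite{FS}.

\textit{Stochastic Least Squares.}
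Independent Christoffel sampling needs $O(n\log n)$ points \cite{CM}. With dependent points, $O(n)$ suffice for a near-best error in expectation \cite{CP,DCo,DCh}, and $O(n/K^2)$ give the factor $1+K^2$ in mean square \cite{CP,DCh}. The confidence is then raised by running a method $O(\log(1/\delta))$ times and selecting one output; see for instance \cite{MMWY}. The surveys \cite{Ad,KU} cover this area. We know of no earlier characterization of the rate of an individual subspace as a function of $K$ and $\delta$.

\textit{Sparsification and Robust Estimation.}
Reis and Rothvoss \cite{RR} constructed linear-size $\ell_1$ sparsifiers by repeated thinning, starting from a lower bound on the measure of all coordinate sections of a one-sided convex body. Basu, Kothari, Meka and Tudose \cite{BKMT} obtained such a bound for characters of finite abelian groups from the stationarity of a sum with random phases. Section~\ref{subsec:sparse} follows this scheme and uses the idea of \cite{BKMT}. We replace their counting step by the Alexandrov--Bakelman--Pucci argument \cite[Chapter 9]{GT}, and we arrange the thinning so that the weights have exponential moments. The projection of a Gaussian vector onto the body comes from \cite{Ro}, and iterated rounding with concentration appears in \cite{Ba}. Dai and Kosov \cite{DK} obtain related deterministic discretizations by another method. Section~\ref{subsec:refine} adapts the median-of-means analysis of Lugosi and Mendelson \cite{LM}. It is combined with an elementary fact about balls, in the spirit of the theorems of Jung and Kirszbraun and of \cite{ABMT}.

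\subsection{Structure of the Paper}
Section~\ref{sec:setup} introduces the model. The main theorem and its consequences are stated in Section~\ref{sec:main}, and Section~\ref{sec:app} treats the Fourier--Legendre problem. All proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:concl} discusses limitations, and Appendix~\ref{sec:appendix} contains auxiliary facts.

\section{Setup}\label{sec:setup}

Let $\ell^2=\ell^2(\N)$, with canonical basis $\{e_j\}$. For $y\in\ell^2$ and $T\subseteq\N$, the sequence $y_T$ equals $y$ on $T$ and vanishes elsewhere. For a nonnegative sequence $p$ we write $p(T)=\sum_{j\in T}p_j$. We often use that $1-t\le e^{-t}$, and that $1-t\ge4^{-t}$ for $0\le t\le\frac12$.

\subsection{Background on Generalized Sampling}
Let $\mathcal H$ be a separable complex Hilbert space. Let $\{s_j\}_{j\in\N}$ be a frame for its closed span $\mathcal S$, with upper frame bound $B$ and analysis operator $S^*f=(\ip f{s_j})_j$. We make a single assumption.

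\begin{assumption}\label{ass}
The subspace $\W\subseteq\mathcal H$ has dimension $n\ge1$, and $\W\cap\mathcal S^\perp=\{0\}$.
\end{assumption}

Then $\V:=S^*\W$ has dimension $n$, and
\[
\alpha:=\min\{\|S^*w\|^2\st w\in\W,\ \|w\|=1\}>0 .
\]
Let $P$ be the orthogonal projection of $\ell^2$ onto $\V$. Fix an isometry $\Phi\colon\C^n\to\ell^2$ with range $\V$, and set
\[
u_j:=\Phi^*e_j,\qquad\tau_j:=\|u_j\|^2=\|Pe_j\|^2 .
\]
Thus $(\Phi z)_j=\ip z{u_j}$, $\Phi^*y=\sum_jy_ju_j$ and $\sum_j\tau_j=n$.

With all data available, GS maps $y\in\ell^2$ to the element $Gy\in\W$ for which $S^*Gy=Py$. Its aliasing constant is $K_\infty:=\|GS^*P_{\W^\perp}\|$. This is the limit of $K_{n,\Omega}$ as $m\to\infty$ identified in \cite{FS}. For a tight frame with $\W\subseteq\mathcal S$ one has $K_\infty=0$ and $\alpha=B$.

\subsection{Stochastic Methods and Critical Sets}

A \emph{method with $m$ samples} draws a random seed, reads at most $m$ entries of $y\in\ell^2$, and returns $\A(y)\in\V$. Each index, and the output, is a measurable function of the seed and of the entries read before. The method is \emph{non-adaptive} if the indices depend only on the seed. The reconstruction is the element $\tilde f\in\W$ with $S^*\tilde f=\A(y)$.

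\begin{definition}
A method is \emph{$(K,\delta)$-accurate} if, for every $y\in\ell^2$,
\begin{equation}\label{accurate}
\|\A(y)-Py\|\le K\|y-Py\|
\end{equation}
with probability at least $1-\delta$. The least number of samples of such a method is denoted by $m^*(K,\delta)$.
\end{definition}

If $\{s_j\}$ is an orthonormal basis of $\mathcal H$, then \eqref{accurate} for $y=S^*f$ is exactly \eqref{goal}. For a Riesz basis every $y$ is still of the form $S^*f$, and errors are measured in the norm of the data. For a redundant frame, allowing all $y\in\ell^2$ means that the method must tolerate noise.

Throughout, $K>0$ and $\kappa=\kappa(K):=K/\sqrt{1+K^2}$. By Pythagoras' theorem,
\begin{equation}\label{kappa}
\|Pr\|\le\kappa\|r\|\iff\|Pr\|\le K\|r-Pr\| .
\end{equation}
We also record the identity
\begin{equation}\label{gap}
1-\frac{\kappa(K)^2}{\kappa((1+\gamma)K)^2}=\frac{1-(1+\gamma)^{-2}}{1+K^2}.
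\end{equation}

\begin{definition}
A set $T\subseteq\N$ is \emph{$K$-critical} if $\|v_T\|>\kappa\|v\|$ for some $v\in\V$. A sequence $p\in[0,1]^\N$ is \emph{$(K,\delta)$-admissible} if
\[
\prod_{j\in T}(1-p_j)\le\delta\qquad\text{for every $K$-critical set }T .
\]
Let $\Lambda(K,\delta)$ be the infimum of $p(\N)$ over admissible sequences, and put
\[
\Gamma(K,\delta):=n+\sum_{j\in\N}\min\{1,\tau_j/K^2\}+\Lambda(K,\delta).
\]
\end{definition}

A critical set satisfies $\tau(T)>\kappa^2$. Hence the indicator of a long initial segment of $\N$ is admissible, and $\Gamma(K,\delta)\le\Gamma(K,0)<\infty$. By duality,
\begin{equation}\label{dual}
\|\Phi^*r\|\le\kappa\|r\|\quad\text{whenever $r$ is supported in a non-critical set.}
\end{equation}

\section{Main result}\label{sec:main}

\subsection{The Optimal Rate}

\begin{theorem}\label{main}
For every $K_0\ge1$ and $\gamma\in(0,1]$ there is a constant $C=C(K_0,\gamma)$ with the following property. Under Assumption~\ref{ass}, for all $0<K\le K_0$ and $0\le\delta\le1/16$,
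\begin{align}
m^*((1+\gamma)K,\delta)&\le C\,\Gamma(K,\delta),\label{upper}\\
\Gamma((1+\gamma)K,\delta)&\le C\,m^*(K,\delta).\label{lower}
\end{align}
The bound \eqref{upper} is achieved by a non-adaptive method.
\end{theorem}

In particular, an adaptive $(K,\delta)$-accurate method can always be replaced by a non-adaptive $((1+\gamma)^2K,\delta)$-accurate one, at the cost of a constant factor in the number of samples. In the norm of $\mathcal H$, the upper bound gives the following counterpart of \cite[Theorem 3.1]{FS}.

\begin{corollary}\label{cor:frames}
In the setting of Theorem~\ref{main}, let $K'=(1+\gamma)K$. There is a non-adaptive method with at most $C\,\Gamma(K,\delta)$ samples such that, for every $f\in\mathcal H$ and $e\in\ell^2$, the reconstruction from $y=S^*f+e$ satisfies
\[
\|\tilde f-P_{\W}f\|\le\Big(K_\infty+K'\sqrt{B/\alpha}\Big)\|P_{\W^\perp}f\|+\sqrt{\frac{1+K'^2}{\alpha}}\,\|e\|
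\]
with probability at least $1-\delta$. For $e=0$ this is \eqref{goal} with the deterministic constant $K_\infty+K'\sqrt{B/\alpha}$. Moreover, for $\delta>0$,
\begin{equation}\label{levbound}
\Lambda(K,\delta)\le\sum_{j\in\N}\min\Big\{1,\frac{\tau_j\log(1/\delta)}{\kappa^2}\Big\}\le\frac{n\log(1/\delta)}{\kappa^2}.
\end{equation}
\end{corollary}

Thus $\Gamma(1,\delta)\le2n+2n\log(1/\delta)$, whatever the conditioning of the two systems.

\smallskip
\textit{Proof Strategy.}
An admissible sequence provides a set of indices that are always read, and weights on the others. Relative to these weights, every element of $\V$ is flat outside a non-critical set. Consequently a sum of truncated squares is large on the whole unit sphere of $\V$. We thin this sum at random to $O(\Gamma)$ terms, so that it remains large on the sphere and is small with high probability on any fixed small residual. Minimizing it gives a first estimate, accurate up to a constant factor. A bounded number of median-of-means corrections then reduces the constant to $(1+\gamma)K$. For the lower bound we hide a signal in a critical set that the method samples too rarely, and we use a Gaussian prior for the leverage term.

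\subsection{Comparison with Leverage-score Sampling}

The bound \eqref{levbound} is not always sharp, and no function of the leverage scores could replace $\Lambda$.

\begin{corollary}\label{cor:example}
Let $0<\delta\le1/16$, and let $M\ge n\log(1/\delta)$ be a multiple of $n2^n$. Sample $\C^M$ in its canonical basis. There are two $n$-dimensional subspaces, both with $\tau_j=n/M$ for $1\le j\le M$, for which respectively
\[
m^*(1,\delta)\lesssim n+\log(1/\delta)\qquad\text{and}\qquad m^*(1,\delta)\gtrsim n\log(1/\delta),
\]
with absolute constants.
\end{corollary}

\section{Application: polynomial reconstruction from Fourier measurements}\label{sec:app}

Let $\mathcal H=L^2([-1,1])$, let $s_l(x)=e^{i\pi lx}/\sqrt2$, indexed by $l\in\Z$, and let $\W$ be the span of the first $n$ Legendre polynomials.

\begin{theorem}\label{legendre}
For $n\ge8$, $0<K\le K_0$ and $0\le\delta\le1/16$,
\[
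m^*(K,\delta)\asymp\min\Big\{\frac{n\sqrt{\log(1/\delta)}}{K},\ \frac{n^2}{K^2}\Big\},
\]
with constants depending only on $K_0$. Here $\log(1/0)=\infty$.
\end{theorem}

At fixed $K$, randomization therefore improves the order of the rate exactly when $\log(1/\delta)=o(n^2)$. If $f$ is analytic on $[-1,1]$, then $\|P_{\W^\perp}f\|\lesssim\rho^{-n}$ for some $\rho>1$. Taking $K=1$, we obtain from $m$ Fourier coefficients
\[
\|f-\tilde f\|\lesssim\rho^{-cm/\sqrt{\log(1/\delta)}}
\]
with probability $1-\delta$, where $c>0$ is absolute. The exponent stated in \cite{FS} is $m/\log(m/\delta)$.

\begin{remark}\label{rem:K}
In this example the constant of \cite[Theorem 3.1]{FS} satisfies $1+K_{n,\Omega}^2\gtrsim n^2/m$ for every choice of $m$ frequencies and weights for which it is defined. This is shown at the end of Section~\ref{subsec:legendre}. So $K_{n,\Omega}$ is unbounded when $m\asymp n\log n$.
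\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Sparsification with Exponential Moments}\label{subsec:sparse}

Fix a finite set $I$ and vectors $a_i\in\R^d$, $i\in I$. For $x\in\R^I$ and $\zeta\in\R^d$ put
\[
F_x(\zeta):=\sum_{i\in I}x_i\big(1-\cos\ip{a_i}\zeta\big),\qquad\mu(x):=\sum_{i\in I}x_i(1+\|a_i\|^2).
\]
Products, absolute values and inequalities in $\R^I$ are understood coordinatewise. Note that $F_x(\zeta)$ is linear and nondecreasing in $x$.

\begin{lemma}\label{abp}
Let $x\ge0$, $\beta>0$, and let $g$ be a standard Gaussian vector in $\R^I$. Then
\[
\P\big(F_{xg}(\zeta)\ge-\beta\|\zeta\|^2\text{ for all }\zeta\big)\ge\exp\Big(-\frac1\beta\sum_ix_i\|a_i\|^2\Big).
\]
\end{lemma}

\begin{proof}
Write $g_i=R_i\cos\vartheta_i$, where all variables are independent, $\vartheta_i$ is uniform on the circle, $R_i\ge0$ and $\E R_i=\sqrt{\pi/2}\le2$. Condition on $(R_i)$ and set
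\[
b_i:=\frac{x_iR_i}{2\beta},\qquad t:=\sum_ib_i\|a_i\|^2,\qquad H(\zeta):=-\sum_ib_i\cos(\vartheta_i+\ip{a_i}\zeta).
\]
Let $E$ be the closed set of points $\zeta_0$ such that
\begin{equation}\label{contact}
H(\zeta_0+\zeta)\ge H(\zeta_0)+\ip{\nabla H(\zeta_0)}\zeta-\tfrac12\|\zeta\|^2\qquad\text{for all }\zeta .
\end{equation}
For each $z\in\R^d$, the function $H+\frac12\|\cdot-z\|^2$ has a global minimizer $\zeta_0$. It lies in $E$ and satisfies $z=\zeta_0+\nabla H(\zeta_0)$, so $\|z-\zeta_0\|\le b:=\sum_ib_i\|a_i\|$. Thus $\mathrm{id}+\nabla H$ maps $E\cap B_{\rho+b}$ onto a superset of $B_\rho$, where $B_\rho$ is the centered ball of radius $\rho$.

On $E$ the matrix $\mathrm{Id}+\nabla^2H$ is positive semidefinite, so its determinant lies between $0$ and $\exp(\tr\nabla^2H)\le e^t$. The area formula gives
\[
\operatorname{vol}(B_\rho)\le e^t\operatorname{vol}(E\cap B_{\rho+b}).
\]
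The law of $H$ is translation invariant, so $\P(\zeta_0\in E)$ does not depend on $\zeta_0$. Taking expectations and letting $\rho\to\infty$, we get $\P(0\in E)\ge e^{-t}$.

If $0\in E$, adding \eqref{contact} for $\zeta$ and $-\zeta$ yields
\[
\beta^{-1}F_{xg}(\zeta)=H(\zeta)+H(-\zeta)-2H(0)\ge-\|\zeta\|^2 .
\]
It remains to average over $(R_i)$, using $\E e^{-t}\ge e^{-\E t}$.
\end{proof}

The next lemma removes a quarter of the terms while keeping each weight almost unbiased from above.

\begin{lemma}\label{step}
Let $0<\beta\le1/100$ and $x\ge0$. Suppose that $|\supp x|\le N$ and $\max\{1,\mu(x)\}\le\beta^6N$. There is a random vector $x'\ge0$, taking finitely many values, such that:
\begin{enumerate}[(a)]
\item $F_{x'}(\zeta)\ge(1-20\beta)F_x(\zeta)-2\beta\|\zeta\|^2$ for all $\zeta$ and every outcome;
\item $\P(|\supp x'|>3N/4)\le3\beta$;
\item $\E e^{\ip\theta{x'}}\le e^{(1+\beta)\ip\theta x}$ for all $\theta\in[0,1]^I$. In particular, $\E x'\le(1+\beta)x$.
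\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_0=\{i\st0<x_i\le20\beta^6\}$. At most $N/20$ elements of $\supp x$ lie outside $I_0$. If $I_0$ is empty, take $x'=x$. Otherwise, for $T\subseteq I_0$, let $\Pi_T$ be the nearest-point map onto the closed convex set
\[
Q_T:=\{\xi\in\R^I\st\supp\xi\subseteq T,\ F_{x\xi}(\zeta)\ge-\beta\|\zeta\|^2\text{ for all }\zeta\},
\]
and put $d^T(g):=|g_T-\Pi_Tg_T|\in\R^I$. This map is $1$-Lipschitz, because $\mathrm{id}-\Pi_T$ is. By Lemma~\ref{abp} applied to $x_T$, it vanishes at a standard Gaussian vector $g$ with probability at least $e^{-\beta^5N}$. Lemma~\ref{tools}(i) then gives
\[
\E\|d^T(g)\|\le\sqrt{2\beta^5N}.
\]

Let $\mathcal T$ be the family of sets $T\subseteq I_0$ with $|I_0\setminus T|\le\beta N$. For a probability vector $\nu$ on $I_0$, the set $T=\{i\in I_0\st\nu_i\le1/(\beta N)\}$ belongs to $\mathcal T$, and
\[
\sum_i\nu_i\,\E d_i^T(g)\le\|\nu_T\|\,\E\|d^T(g)\|\le\frac{\sqrt{2\beta^5N}}{\sqrt{\beta N}}=\sqrt2\beta^2 .
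\]
By the minimax theorem there is a probability vector $(c_T)_{T\in\mathcal T}$ such that $d:=\sum_Tc_Td^T$ satisfies $\E d_i(g)\le\sqrt2\beta^2$ for every $i$. Let $\lambda_i:=\sum_{T\ni i}c_T\in[0,1]$. Then $\sum_{i\in I_0}(1-\lambda_i)\le\beta N$.

The map $\xi(g):=\lambda g+d(g)$ is $2$-Lipschitz, and its values are supported in $I_0$. Since $\xi(g)\ge\sum_Tc_T\Pi_Tg_T$, we have $F_{x\xi(g)}(\zeta)\ge-\beta\|\zeta\|^2$ for all $g$ and $\zeta$. Let $\eps$ be the vector of signs of $g$, and define
\[
\bar\xi:=\sqrt{\pi/2}\;\E[\xi(g)\mid\eps]=\lambda\eps+\bar d,\qquad x_i':=x_i\,(1+\bar\xi_i-20\beta)_+ .
\]
Here $\bar d\ge0$ is supported in $I_0$, and $\E\bar d_i\le2\beta^2$.

We have $x'\ge(1-20\beta)x+x\bar\xi$ and $F_{x\bar\xi}(\zeta)\ge-2\beta\|\zeta\|^2$. This proves (a).

By Markov's inequality, $\sum_i\bar d_i\le\beta N$ except with probability $2\beta$. By Chebyshev's inequality, at most $3N/5$ indices of $I_0$ have $\eps_i=1$, except with probability $25/N\le\beta$. Suppose both bounds hold. An index $i\in I_0$ with $\eps_i=-1$ lies in $\supp x'$ only if $1-\lambda_i+\bar d_i>20\beta$, and there are at most $N/10$ such indices. Since $\frac1{20}+\frac35+\frac1{10}=\frac34$, we obtain (b).

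Finally, $\bar\xi\ge-1$ implies $x'\le x+x\bar\xi$. Jensen's inequality and Lemma~\ref{tools}(i) give
\begin{align*}
\log\E e^{\ip{\theta x}{\bar\xi}}&\le\log\E e^{\sqrt{\pi/2}\,\ip{\theta x}{\xi(g)}}
\le2\beta^2\ip\theta x+\pi\sum_{i\in I_0}\theta_i^2x_i^2\\
&\le(2\beta^2+20\pi\beta^6)\ip\theta x\le\beta\ip\theta x .
\end{align*}
This is the first claim in (c). The second follows from it by Jensen's inequality.
\end{proof}

\begin{prop}\label{sparse}
There is an absolute constant $C_0$ with the following property. For every $x\ge0$ there is a random vector $X\ge0$, taking finitely many values, such that every outcome satisfies
\[
|\supp X|\le C_0(1+\mu(x)),\qquad F_X(\zeta)\ge\tfrac12F_x(\zeta)-\|\zeta\|^2\quad\text{for all }\zeta,
\]
and such that $\E e^{\ip\theta X}\le2e^{2\ip\theta x}$ for all $\theta\in[0,\frac12]^I$.
\end{prop}

\begin{proof}
Set $M=8(1+\mu(x))$, $\beta_k=10^{-4}(3/4)^{k/6}$ and $N_k=M\beta_k^{-6}$. Then $N_{k-1}=\frac34N_k$, $\sum_{k\ge1}\beta_k\le1/100$ and $\prod_{k\ge1}(1+\beta_k)\le2$. Choose $k_0$ with $N_{k_0}\ge|I|$ and let $x^{(k_0)}=x$. For $k=k_0,\dots,1$, obtain $x^{(k-1)}$ from $x^{(k)}$ by Lemma~\ref{step}, with parameters $\beta_k,N_k$, if $|\supp x^{(k)}|\le N_k$ and $\mu(x^{(k)})\le M$. Otherwise put $x^{(k-1)}=x^{(k)}$. In either case (a) and (c) hold conditionally on the past. Iterating them gives
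\[
F_{x^{(0)}}(\zeta)\ge\tfrac12F_x(\zeta)-\|\zeta\|^2,\qquad\E e^{\ip\theta{x^{(0)}}}\le e^{2\ip\theta x}\quad\text{for }\theta\in[0,\tfrac12]^I .
\]
As $k$ decreases, $\mu(x^{(k)})\prod_{i=1}^k(1+\beta_i)$ is a nonnegative supermartingale. By the maximal inequality, $\max_k\mu(x^{(k)})>M$ has probability at most $2\mu(x)/M\le1/4$. Together with (b), this shows that $|\supp x^{(0)}|\le N_0$ with probability at least $1-\frac14-\frac3{100}\ge\frac12$. Let $X$ be $x^{(0)}$ conditioned on this event.
\end{proof}

\subsection{The Sampling Weights and a First Estimate}

We begin the proof of \eqref{upper}. Here and in Section~\ref{subsec:refine}, ``critical'' means $K$-critical. Choose an admissible $p$ with $p(\N)\le\Lambda(K,\delta)+1$, and define
\[
D:=\{j\st p_j>\tfrac12\text{ or }\tau_j>\kappa^2\},\qquad J:=\{j\notin D\st\tau_j>0\},\qquad q_j:=4p_j+\frac{\tau_j}{\kappa^2}\quad(j\in J).
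\]
Elements of $\V$ vanish outside $D\cup J$. We have $0<q_j\le3$ and
\begin{equation}\label{budget}
|D|+q(J)\le4p(\N)+\sum_j\min\{1,\tau_j/\kappa^2\}\le4(1+K_0^2)\,\Gamma(K,\delta).
\end{equation}

Suppose first that $J$ is not critical. Then $\N\setminus D$ is not critical either. Let $v\in\V$ minimize $\|(y-v)_D\|$, and put $r=y-v$. The normal equations read $\Phi^*r_D=0$, so \eqref{dual} gives $\|Pr\|\le\kappa\|r\|$. By \eqref{kappa}, this deterministic method is $(K,0)$-accurate, and \eqref{upper} follows. This case includes $\delta=0$, because $\prod_{j\in J}(1-p_j)\ge4^{-p(J)}>0$.

From now on $J$ is critical, and hence $\delta>0$. Put $L:=\lceil\log(1/\delta)\rceil\ge3$. A critical set $T\subseteq J$ satisfies $4^{-p(T)}\le\delta$, and $\log(1/\delta)>L\log2$ because $\delta\le1/16$. Therefore
\begin{equation}\label{heavy}
q(T)>2L\quad\text{for every critical }T\subseteq J,\text{ including }T=J.
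\end{equation}

\begin{lemma}\label{flat}
If $Z\in\C^{n\times k}$ has operator norm at most $1$, then the set
\[
T_Z:=\{j\in J\st\|Z^*u_j\|^2>k\kappa^2q_j/L\}
\]
is not critical.
\end{lemma}

\begin{proof}
Otherwise $q(T_Z)>2L$. Since $q_j\le L$, there is a finite $T\subseteq T_Z$ with $L<q(T)\le2L$. By \eqref{heavy}, $T$ is not critical. Writing $z_1,\dots,z_k$ for the columns of $Z$, we reach the contradiction
\[
k\kappa^2<\sum_{j\in T}\|Z^*u_j\|^2=\sum_{i=1}^k\|(\Phi z_i)_T\|^2\le k\kappa^2.\qedhere
\]
\end{proof}

\begin{prop}\label{pilot}
Let $A=600(1+K_0^2)$. There is a non-adaptive $(\sqrt A,\delta/2)$-accurate method with at most $|D|+C_0(1+4Aq(J))$ samples.
\end{prop}

\begin{proof}
Let $\eta=(1+K_0^2)^{-1}\le1-\kappa^2$. Choose a finite $J'\subseteq J$ with $\tau(J\setminus J')\le\eta/2$, and let $I=J'\times\{1,2\}$. For $y\in\ell^2$, let $t_{j,1}(y)$ and $t_{j,2}(y)$ be the real and imaginary parts of $\sqrt{L/q_j}\,y_j$.

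Identify $\V$ isometrically with $\R^{2n}$. For $v\in\V$ and $\zeta=\sqrt L\,v$ we can write $t_i(v)=\ip{a_i}\zeta$, where $\|a_{j,1}\|^2=\|a_{j,2}\|^2=\tau_j/q_j\le1$. Apply Proposition~\ref{sparse} with $x_{j,1}=x_{j,2}=Aq_j$, so that $\mu(x)\le4Aq(J)$. Define
\[
\Psi(y):=AL\|y_D\|^2+\sum_{i\in I}X_i\min\{1,t_i(y)^2\}.
\]
This function involves at most the stated number of entries of $y$. It is continuous, even and nondecreasing along rays, and $\Psi(y+y')\le2\Psi(y)+2\Psi(y')$.

Let $v\in\V$ be a unit vector. By Lemma~\ref{flat} with $k=1$, the set $T=\{j\in J\st|v_j|^2>\kappa^2q_j/L\}$ is not critical. Hence
\[
\|v_D\|^2+\|v_{J'\setminus T}\|^2\ge1-\kappa^2-\eta/2\ge\eta/2 .
\]
For $j\in J'\setminus T$ we have $|t_{j,1}(v)|,|t_{j,2}(v)|\le1$. Since $1-\cos t\ge t^2/3$ on $[-1,1]$, it follows that $F_x(\zeta)\ge\frac13AL\|v_{J'\setminus T}\|^2$. Also $1-\cos t\le2\min\{1,t^2\}$ for all $t$. Therefore
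\[
\Psi(v)\ge AL\|v_D\|^2+\tfrac14F_x(\zeta)-\tfrac12L\ge\Big(\frac{A\eta}{24}-\frac12\Big)L>24L .
\]
By monotonicity along rays, every outcome satisfies
\begin{equation}\label{coercive}
\Psi(v)>24L\qquad\text{for all }v\in\V\text{ with }\|v\|\ge1 .
\end{equation}

Next fix $r\in\ell^2$ with $\|r\|^2\le1/A$. For $\theta_i=\frac12\min\{1,t_i(r)^2\}$ we have $2\ip\theta x\le AL\|r_{J'}\|^2$. So $\E e^{\Psi(r)/2}\le2e^{AL\|r\|^2}\le2e^L$, and
\begin{equation}\label{tail}
\P(\Psi(r)>6L)\le2e^{-2L}\le\delta/2 .
\end{equation}

Put $\sigma(y):=\inf\{s>0\st\Psi(y/s)\le6L\}$. For $s>0$, the conditions $\sigma(y)\le s$ and $\Psi(y/s)\le6L$ are equivalent. If $v,v'\in\V$ satisfy $\sigma(y-v)\le s$ and $\sigma(y-v')\le s$, then $\Psi((v-v')/s)\le24L$, and \eqref{coercive} gives $\|v-v'\|<s$. In particular, $v\mapsto\sigma(y-v)$ has compact sublevel sets in $\V$. The method returns its lexicographically first minimizer $v_0$.

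If $y\notin\V$, take $s=\sqrt A\,\|y-Py\|$. By \eqref{tail}, with probability at least $1-\delta/2$ we have $\sigma(y-v_0)\le\sigma(y-Py)\le s$, and then $\|v_0-Py\|\le s$. If $y\in\V$, the same inequalities hold surely for every $s>0$, so $v_0=y$.
\end{proof}

\subsection{Proof of the Upper Bound}\label{subsec:refine}

The next step estimates the projection of a residual almost as well as \eqref{dual} would allow if only a non-critical set of entries were missing.

\begin{prop}\label{refine}
Let $k\ge2$ be an integer. There is a non-adaptive method $\A_k$ with at most $|D|+802k^8q(J)$ samples such that, for every $r\in\ell^2$,
\[
\P\big(\|\A_k(r)-Pr\|>(1+3/k)\,\kappa\|r\|\big)\le\delta^k .
\]
\end{prop}

\begin{proof}
Write $Q=q(J)$, and set $N=2k^3L$ and $s=\lceil400k^5Q/L\rceil$. Since $L\le Q$, we have $Ns\le802k^8Q$. Read $r$ on $D$ and at independent indices $j_{bt}\in J$, for $b\le N$ and $t\le s$, each with law $(q_j/Q)_{j\in J}$.

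Let $\mathcal Z$ be the set of $Z\in\C^{n\times k}$ with operator norm at most $1$. Let $h_j$ be the nearest-point map of $\C^k$ onto the centered ball of radius $\kappa\sqrt{kq_j/L}$. For $Z\in\mathcal Z$ define
\[
Y_j(Z):=\frac{Qr_j}{q_j}\,h_j(Z^*u_j),\qquad M_b(Z):=\sum_{j\in D}r_jZ^*u_j+\frac1s\sum_{t=1}^sY_{j_{bt}}(Z).
\]

\textit{The estimator.}
Call a closed ball of $\C^n$, with center $c$ and radius $\rho\ge0$, \emph{plausible} if for every $Z\in\mathcal Z$ fewer than $N/k$ indices $b$ satisfy $\|M_b(Z)-Z^*c\|>\rho$.

Any $k$ plausible balls have a common point. Indeed, let $c_i,\rho_i$ be their centers and radii. Choose $Z\in\mathcal Z$ such that $ZZ^*$ is the orthogonal projection onto the span of the centers. Some $b$ satisfies $\|M_b(Z)-Z^*c_i\|\le\rho_i$ for all $i$, and then $ZM_b(Z)$ lies in all $k$ balls.

By Lemma~\ref{balls}, all plausible balls have a common point once their radii are multiplied by $\sqrt{k/(k-1)}\le1+1/k$. Let $\hat c$ be the common point of least norm, and put $\A_k(r)=\Phi\hat c$. Since $(1+1/k)^2\le1+3/k$, it suffices to show that the ball with center $\Phi^*r$ and radius $(1+1/k)\kappa\|r\|$ is plausible with probability at least $1-\delta^k$. This is clear for $r=0$. By homogeneity we may assume that $\kappa\|r\|=1$.

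\textit{The bias.}
The map $h_j$ multiplies $Z^*u_j$ by a number in $[0,1]$, which equals $1$ unless $j\in T_Z$. Thus $Z^*\Phi^*r-\E M_b(Z)=Z^*\Phi^*r'$, where $r'$ is supported in $T_Z$ and $|r'_j|\le|r_j|$. Lemma~\ref{flat} and \eqref{dual} give
\begin{equation}\label{bias}
\|\E M_b(Z)-Z^*\Phi^*r\|\le1 .
\end{equation}

\textit{The fluctuations.}
Let $\Delta_b=M_b-\E M_b$ and
\[
\Xi:=\sup_{Z\in\mathcal Z}\frac1N\sum_{b=1}^N\min\{1,k\|\Delta_b(Z)\|\}.
\]
The choice of $h_j$ gives $\E\|\Delta_b(Z)\|^2\le kQ/(sL)\le1/(400k^4)$. So for fixed $Z$ each summand has mean at most $1/(20k)$.

Identify $\C^k$ with $\R^{2k}$, with real inner product denoted by a dot. Let $\eps_b,\eps_{bt}\in\{\pm1\}$ and $\beps_b,\beps_{bt}\in\{\pm1\}^{2k}$ be independent and uniform. We apply symmetrization and vector contraction (Lemma~\ref{tools}(ii),(iii)) first over $b$, and then over $(b,t)$ conditionally on the vectors $\beps_b$. In the last step we use that $h_j$ is $1$-Lipschitz and $\|\beps_b\|=\sqrt{2k}$:
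\begin{align*}
\E\,\Xi-\frac1{20k}&\le\frac2N\,\E\sup_Z\sum_b\eps_b\min\{1,k\|\Delta_b(Z)\|\}\\
&\le\frac{2\sqrt2\,k}N\,\E\sup_Z\sum_b\beps_b\cdot\Delta_b(Z)\\
&\le\frac{4\sqrt2\,k}{Ns}\,\E\sup_Z\sum_{b,t}\eps_{bt}\,\beps_b\cdot Y_{j_{bt}}(Z)\\
&\le\frac{8\sqrt2\,k^{3/2}}{Ns}\,\E\sup_Z\sum_{b,t}\frac{Q|r_{j_{bt}}|}{q_{j_{bt}}}\,\beps_{bt}\cdot Z^*u_{j_{bt}} .
\end{align*}
The last sum equals $\operatorname{Re}\tr(Z^*H)$, where $H=\sum_{b,t}(Q|r_{j_{bt}}|/q_{j_{bt}})\,u_{j_{bt}}\beps_{bt}^*$. The Frobenius norm of $Z$ is at most $\sqrt k$. Since $\tau_j\le\kappa^2q_j$,
\[
\E\|H\|_F^2=2kNs\sum_{j\in J}\frac{Q|r_j|^2\tau_j}{q_j}\le2kNsQ .
\]
Using $Ns\ge800k^8Q$ and $k\ge2$, we conclude that
\[
\E\,\Xi\le\frac1{20k}+16k^{5/2}\sqrt{\frac Q{Ns}}\le\frac1{20k}+\frac{16}{k\sqrt{800k}}\le\frac1{2k}.
\]
Changing the indices of one block $b$ changes $\Xi$ by at most $1/N$. By Lemma~\ref{tools}(iv),
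\[
\P(\Xi\ge1/k)\le e^{-N/(2k^2)}=e^{-kL}\le\delta^k .
\]
If $\Xi<1/k$, then for every $Z$ fewer than $N/k$ blocks have $\|\Delta_b(Z)\|\ge1/k$. Together with \eqref{bias}, this shows that the required ball is plausible.
\end{proof}

\begin{proof}[Proof of \eqref{upper}]
Let $K_1=(1+\gamma/2)K$ and $\kappa_1=\kappa(K_1)$. By \eqref{gap}, we can choose $k\ge2$, depending only on $K_0$ and $\gamma$, such that
\[
(1+3/k)\kappa\le\kappa_1,\qquad(1+\gamma/2)^2\big(1+A\,\kappa(2K_0)^{2k-2}\big)\le(1+\gamma)^2 .
\]
Let $v_0$ be the output of Proposition~\ref{pilot}. For $t=1,\dots,k$ put
\[
v_t=v_{t-1}+\A_k(y-v_{t-1}),
\]
with fresh independent indices each time, and return $v_k$. All indices are drawn in advance. By \eqref{budget}, their number is at most $C(K_0,\gamma)\Gamma(K,\delta)$. The seed takes countably many values. For each of them the output is a semialgebraic function of the entries read, so it is measurable.

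Let $d=\|y-Py\|$ and $E_t=\|v_t-Py\|$. Except with probability $\delta/2+k\delta^k\le\delta$, we have $E_0^2\le Ad^2$ and $E_t^2\le\kappa_1^2(E_{t-1}^2+d^2)$ for all $1\le t\le k$. Since $\kappa_1^2/(1-\kappa_1^2)=K_1^2$ and $\kappa_1\le\min\{K_1,\kappa(2K_0)\}$,
\[
E_k^2\le\big(K_1^2+A\kappa_1^{2k}\big)d^2\le K_1^2\big(1+A\,\kappa(2K_0)^{2k-2}\big)d^2\le(1+\gamma)^2K^2d^2.\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bound}

Fix a $(K,\delta)$-accurate method with $m$ samples. We use the classical averaging principle: by Fubini's theorem, the method also fails with probability at most $\delta$ on any random input independent of its seed. Inequality \eqref{lower} follows by adding the bounds of the next two propositions.

\begin{prop}
Let $K'=(1+\gamma)K$ and $\theta=\frac{1-(1+\gamma)^{-2}}{16(1+K^2)}$. Then $\Lambda(K',\delta)\le16m/\theta$.
\end{prop}

\begin{proof}
Let $\Omega_0$ be the random set of indices read on the input $0$, and let $p_j=\P(j\in\Omega_0)$. Then $p(\N)\le m$. We show that $p'_j=\min\{1,16p_j/\theta\}$ is $(K',\delta)$-admissible.

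Every critical set contains a finite critical set, so it suffices to consider a finite $K'$-critical set $T$. We may assume that $p'_j<1$ on $T$, and hence that $p_j\le\theta$ on $T$. Choose a unit vector $v\in\V$ with $\|v_T\|>\kappa(K')$.

By accuracy and Markov's inequality, with probability at least $1-\frac1{16}-\frac18-\frac18=\frac{11}{16}$ the seed satisfies
\[
\A(0)=0,\qquad|\Omega_0\cap T|\le8p(T),\qquad\|v_{\Omega_0\cap T}\|^2\le8\theta\|v_T\|^2 .
\]
Independently of the seed, let $R$ contain each element of $T$ independently with probability $\theta$, and set $y=v_{T\setminus R}$. For a seed as above, the events
\[
R\supseteq\Omega_0\cap T\qquad\text{and}\qquad\|v_{R\setminus\Omega_0}\|^2\le8\theta\|v_T\|^2
\]
are independent. Their probabilities are at least $\theta^{8p(T)}$ and $7/8$.

Suppose both occur. Then $y$ vanishes on $\Omega_0$, so the method behaves as on the input $0$ and returns $0$. By \eqref{gap}, $\|y\|^2\ge(1-16\theta)\|v_T\|^2>\kappa^2$. Hence
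\[
\|Py\|\ge|\ip yv|=\|y\|^2>\kappa\|y\|,
\]
and by \eqref{kappa} the method fails. We conclude that $\delta\ge\frac12\theta^{8p(T)}$.

This is impossible if $\delta=0$. If $\delta>0$, then $2\delta\le\sqrt\delta$ gives
\[
\log(1/\delta)\le16p(T)\log(1/\theta)\le p'(T),
\]
so $\prod_{j\in T}(1-p'_j)\le\delta$.
\end{proof}

\begin{prop}
One has $n\le m$ and $\sum_j\min\{1,\tau_j/K^2\}\le300m$.
\end{prop}

\begin{proof}
We use centered complex Gaussian inputs $y$. The event that the method reads a given sequence of indices, forming a set $\Omega$, is determined by the seed and by $y_\Omega$. So, conditionally on the seed and on everything read, $y$ has its usual Gaussian conditional law given $y_\Omega$.

Let $z$ be a standard complex Gaussian vector in $\C^n$. On $y=\Phi z$, success means exact recovery. If $m<n$, the conditional law of $y$ has no atoms, so success has probability zero. Hence $m\ge n$.

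Next put $b_j=\min\{\tau_j,K^2\}$, $b=\sum_jb_j$ and $t_j=b_j/\tau_j$, with $t_j=0$ if $\tau_j=0$. Then $t_j^2\tau_j\le b_j$. With further independent standard complex Gaussian variables $g_j$, let
\[
y_j=b^{-1/2}\big(t_j\ip z{u_j}+\sqrt{b_j}\,g_j\big),\qquad\text{so that}\quad\E\|y\|^2\le2 .
\]
For a fixed set $\Omega$ with $|\Omega|\le m$, Gaussian conditional expectations are linear. Thus
\[
\Phi^*y-\E[\Phi^*y\mid y_\Omega]=\sum_jy_jd_j
\]
for deterministic $d_j\in\C^n$ with $d_j=u_j$ when $j\notin\Omega$. This vector is independent of $y_\Omega$. Its mean square norm $\rho_\Omega^2$ satisfies
\[
b\rho_\Omega^2=\|M\|_F^2+\sum_jb_j\|d_j\|^2,\qquad M:=\sum_jt_jd_ju_j^* .
\]
We have $\tr M=\sum_{j\notin\Omega}b_j+\sum_{j\in\Omega}t_j\ip{d_j}{u_j}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{trace}
b-mK^2\le\sum_{j\notin\Omega}b_j\le\sqrt n\,\|M\|_F+\sum_{j\in\Omega}\sqrt{b_j}\,\|d_j\|\le\sqrt{(n+m)b}\;\rho_\Omega .
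\end{equation}

Suppose that $\rho_\Omega^2>128K^2$ for every such $\Omega$. Applying Lemma~\ref{tools}(v) conditionally, we get $\|\A(y)-Py\|^2>32K^2$ with probability at least $3/16$. On the other hand, $\|y-Py\|^2\le\|y\|^2\le32$ with probability at least $15/16$. The method would then fail with probability at least $1/8>\delta$.

So $\rho_\Omega^2\le128K^2$ for some $\Omega$. With $\nu=b/K^2$, inequality \eqref{trace} gives $\nu-m\le16\sqrt{m\nu}$, and therefore $\nu\le300m$.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:frames}]
Use the method from \eqref{upper} and write $f^\perp=P_{\W^\perp}f$. Since $Gy=P_{\W}f+GS^*f^\perp+Ge$,
\[
\|Gy-P_{\W}f\|\le K_\infty\|f^\perp\|+\alpha^{-1/2}\|Pe\| .
\]
With probability at least $1-\delta$,
\[
\|\tilde f-Gy\|\le\alpha^{-1/2}K'\|y-Py\|\le\alpha^{-1/2}K'\big(\sqrt B\,\|f^\perp\|+\|e-Pe\|\big).
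\]
Add the two bounds and use $\|Pe\|+K'\|e-Pe\|\le\sqrt{1+K'^2}\,\|e\|$.

For \eqref{levbound}, take $p_j=\min\{1,\tau_j\log(1/\delta)/\kappa^2\}$. A critical set has $\tau(T)>\kappa^2$. So either it contains an index with $p_j=1$, or $p(T)\ge\log(1/\delta)$. Hence $p$ is admissible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
We apply Theorem~\ref{main} with $\gamma=1$. The first space is spanned by $n$ vectors with entries $\pm1$ that are independent symmetric signs under the uniform distribution on $\{1,\dots,M\}$. Its unit vectors satisfy $\sum_j|v_j|^4\le3/M$, so $\|v_T\|^4\le3|T|/M$. Critical sets therefore have more than $\kappa^4M/3$ elements. The constant sequence $p_j=\min\{1,3\log(1/\delta)/(\kappa^4M)\}$ is admissible, and $\Gamma(\frac12,\delta)\lesssim n+\log(1/\delta)$.

The second space is spanned by the indicators of $n$ disjoint blocks of size $M/n$. Any set containing more than four fifths of a block is $2$-critical. Let $p$ be $(2,\delta)$-admissible. In each block, either at least a fifth of the indices have $p_j>\frac12$, or those with $p_j\le\frac12$ form a critical set. So each block has $p$-mass at least $\min\{M/(10n),\log(1/\delta)/\log4\}$, and $\Gamma(2,\delta)\ge n\log(1/\delta)/10$.
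\end{proof}

\subsection{Proofs for the Fourier--Legendre Problem}\label{subsec:legendre}

In this subsection $L=\log(1/\delta)\in(2,\infty]$ and $h=\lfloor(n-2)/6\rfloor\asymp n$. We first construct polynomials whose Fourier coefficients are localized.

\begin{lemma}\label{bump}
For every $x_0\in[0,1/h]$ there is $v\in\V$ such that:
\begin{enumerate}[(a)]
\item $v_l=0$ for $|l|\le h$, and $|v_l|\le|l|^{-1}\min\{1,h^{-2}|1/l-x_0|^{-1}\}$ for $|l|>h$;
\item $|v_l|\ge1/(3l)$ if $l\ge2h$ and $|1/l-x_0|\le1/(2h^2)$;
\item $\|v\|^2\le16/h^2$, and for $R\ge1$ the indices with $|1/l-x_0|\ge R/h^2$ contribute at most $16/(Rh^2)$ to $\|v\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By repeated integration by parts, the Fourier coefficients of a polynomial in $\W$ with mean zero have the form
\[
v_0=0,\qquad v_l=(-1)^l\,l^{-1}g(1/l)\quad(l\ne0),
\]
where $g$ is a polynomial of degree at most $n-2$. Both spaces of polynomials have dimension $n-1$ and the correspondence is injective, so every such $g$ occurs. We take $g=\chi\psi$ with the following factors.

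Let $\omega(x)=\prod_{i=1}^h(1-i^2x^2)$. Let $\chi$ be $\omega$ times the Taylor polynomial of degree $2h$ of $1/\omega$ at $0$. Then $\chi(1/l)=0$ for $1\le|l|\le h$. For $|x|<1/h$ we have $\chi(x)=\P(G_1+\dots+G_h\le h)$, where the $G_i$ are independent with $\P(G_i=s)=(1-i^2x^2)(ix)^{2s}$ for integers $s\ge0$. Hence $0\le\chi(x)\le1$. If $|x|\le1/(2h)$, then $\E G_i\le1/3$, and Markov's inequality gives $\chi(x)\ge2/3$.

The function $\phi(u)=\sin((2h+1)\arcsin u)/((2h+1)u)$ is a polynomial of degree $2h$. It satisfies $|\phi(u)|\le\min\{1,((2h+1)|u|)^{-1}\}$ on $[-1,1]$, and $\phi(u)\ge2/\pi$ for $|u|\le1/(2h+1)$. Put $\psi(x)=\phi(h(x-x_0)/2)$. Then $\deg g\le6h\le n-2$, and (a) and (b) follow.

Since $l^{-2}\le(l-1)^{-1}-l^{-1}$ for $l\ge2$, the measure with mass $l^{-2}$ at each point $1/l$, $|l|>h$, gives at most $3h^{-2}$ to any interval of length $h^{-2}$. Summing the bound in (a) over such intervals on both sides of $x_0$ proves (c).
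\end{proof}

\begin{proof}[Proof of Theorem~\ref{legendre}]
The claimed rate changes by a factor of at most $4$ when $K$ is doubled. By Theorem~\ref{main}, it therefore suffices to prove the claim, for every $K_0$, with $\Gamma$ in place of $m^*$.

\textit{Upper bound.}
In terms of spherical Bessel functions, $\tau_l=\sum_{k<n}(2k+1)j_k(\pi l)^2$; see \cite[Section 4]{FS}. The function $u(x)=xj_k(x)$ solves $u''+(1-k(k+1)/x^2)u=0$. So $u'^2+(1-k(k+1)/x^2)u^2$ is nondecreasing on $(0,\infty)$, and its limit is $1$. This gives $u(x)^2\le2$ for $x\ge\pi n$ and $k<n$. Together with $\tau_l\le1$, we get $\tau_l\le n^2/l^2$ for all $l\ne0$. Consequently
\[
\sum_l\min\{1,t\tau_l\}\le1+4n\sqrt t\qquad(t>0).
\]
The first two terms of $\Gamma$ are thus $O(n/K)$, and \eqref{levbound} gives $\Lambda\lesssim n\sqrt L/K$. The indicator of $\{|l|\le\lceil2n^2/\kappa^2\rceil\}$ is also admissible, because the remaining leverage scores sum to at most $\kappa^2$. Hence $\Lambda\lesssim n^2/K^2$.

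\textit{Lower bound.}
Let $p$ be admissible. For integers $1\le s\le N$, the interval $(N,2N]$ contains at least $N/(2s)$ disjoint blocks of $s$ consecutive integers. One of them, which we call $I$, satisfies
\begin{equation}\label{block}
p(I)\le2s\,p(\Z)/N .
\end{equation}
Let $l_0$ be the midpoint of $I$, and let $v$ be given by Lemma~\ref{bump} with $x_0=1/l_0$. We use this only with $N\ge2h$. Then (b) gives
\begin{equation}\label{large}
|v_l|^2\ge\frac1{36N^2}\qquad\text{for }l\in I\text{ with }|l-l_0|\le\frac{N^2}{2h^2}.
\end{equation}

Suppose first that $K\le10^{-6}$. Take
\[
N=\Big\lfloor10^{-4}\min\Big\{\frac{h\sqrt L}K,\frac{h^2}{K^2}\Big\}\Big\rfloor,\qquad s=\min\Big\{N,\Big\lfloor\frac{N^2}{2h^2}\Big\rfloor\Big\},\qquad t=\Big\lfloor\frac{576K^2N^2}{h^2}\Big\rfloor+1 .
\]
Then $N\ge100h$, $t\le s/2$ and $t\le L$. By \eqref{large} and (c), any $t$ elements of $I$ form a critical set. If $p(\Z)<N/8$, then \eqref{block} shows that at least half of the elements of $I$ have $p_l\le\frac12$. Any $t$ of them satisfy $\prod(1-p_l)\ge2^{-t}>\delta$, a contradiction. So $\Lambda\ge N/8$, as required.

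Now suppose that $10^{-6}<K\le K_0$. We must show that $\Gamma\gtrsim\min\{h\sqrt L,h^2\}$. Choose an integer $R\ge12$ and then $0<c\le1/(2R)$, depending only on $K_0$, such that
\[
72\,(192/R+8cR)<(1+K_0^2)^{-1}.
\]
Let $N=\lfloor c\min\{h\sqrt L,h^2\}\rfloor$. If $N<2h$, the bound $\Gamma\ge n$ suffices. Otherwise take $s=R\lceil N^2/h^2\rceil\le2RN^2/h^2\le N$, and suppose that $p(\Z)\le cN$. Then $p(I)\le2cs$.

At least $N^2/(2h^2)$ indices satisfy \eqref{large}, so $\|v\|^2\ge1/(72h^2)$. Every nonzero $l\notin I$ has $|1/l-x_0|\ge s/(12N^2)\ge R/(12h^2)$. By (c), these indices contribute at most $192/(Rh^2)$ to $\|v\|^2$. Let $T=\{l\in I\st p_l\le\frac12\}$. The set $I\setminus T$ has at most $4cs$ elements, so it contributes at most $4cs/N^2\le8cR/h^2$. Hence $\|v_{\Z\setminus T}\|^2<(1-\kappa^2)\|v\|^2$, and $T$ is critical.

However, $\prod_{l\in T}(1-p_l)\ge4^{-2cs}>\delta$, because $2cs$ is finite and at most $4Rc^3L\le L/2$. This contradiction shows that $\Lambda\ge cN$.
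\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:K}]
For $x_0=0$, Lemma~\ref{bump} gives $|v_l|\le h^{-2}$ for all $l$, and $\|v\|^2\ge\sum_{l\ge2h^2}(3l)^{-2}\ge1/(18h^2)$. After normalizing $\|v\|=1$, we get $\|v_\Omega\|^2\le18m/h^2$. We may assume that this bound is less than $1$. Least squares reconstructs the function $f\neq0$ with coefficients $v-v_\Omega$ as $0$. Since $\|P_{\W}f\|\ge\|f\|^2$, we have
\[
\|P_{\W^\perp}f\|^2\le\|f\|^2(1-\|f\|^2)=\|f\|^2\|v_\Omega\|^2 .
\]
The bound \eqref{goal} with $K=K_{n,\Omega}$ holds for all $f$ once $\Omega$ is fixed. Therefore $1+K_{n,\Omega}^2\ge h^2/(18m)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The stochastic sampling rate of any pair of systems is given by $\Gamma(K,\delta)$, from constant failure probability down to the deterministic case. Its dependence on $\delta$ is carried entirely by the covering number $\Lambda$. In our examples at fixed accuracy, this produces the three different bounds $n+\log(1/\delta)$, $n\sqrt{\log(1/\delta)}$ and $n\log(1/\delta)$.

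The result has limits. The constants in the upper bound are very large, and they deteriorate as $\gamma\to0$ or $K_0\to\infty$. We have not given efficient procedures for finding an optimal admissible sequence, drawing the sample or computing the estimator. For non-orthonormal systems, optimality refers to the criterion \eqref{accurate}. With exact data from a redundant frame, fewer samples may suffice. Finding a polynomial-time method with $O(\Gamma)$ samples is a natural next problem.

\begin{thebibliography}{99}

\bibitem{Ad} B. Adcock, \emph{Optimal sampling for least-squares approximation}, arXiv:2409.02342.

\bibitem{AH} B. Adcock and A. C. Hansen, \emph{A generalized sampling theorem for stable reconstructions in arbitrary bases}, J. Fourier Anal. Appl. 18 (2012).

\bibitem{AHP} B. Adcock, A. C. Hansen and C. Poon, \emph{Beyond consistent reconstructions: optimality and sharp bounds for generalized sampling, and application to the uniform resampling problem}, SIAM J. Math. Anal. 45 (2013).

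\bibitem{AHS} B. Adcock, A. C. Hansen and A. Shadrin, \emph{A stability barrier for reconstructions from Fourier samples}, SIAM J. Numer. Anal. 52 (2014).

\bibitem{ABMT} K. Adiprasito, I. B\'ar\'any, N. H. Mustafa and T. Terpai, \emph{Theorems of Carath\'eodory, Helly, and Tverberg without dimension}, arXiv:1806.08725.

\bibitem{Ba} N. Bansal, \emph{On a generalization of iterated and randomized rounding}, Proc. STOC 2019.

\bibitem{BKMT} A. Basu, P. K. Kothari, R. Meka and S. Tudose, \emph{Optimal sparsifiers for abelian Cayley graphs}, arXiv:2607.08261.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CP} X. Chen and E. Price, \emph{Active regression via linear-sample sparsification}, Proc. COLT 2019; arXiv:1711.10051.

\bibitem{CM} A. Cohen and G. Migliorati, \emph{Optimal weighted least-squares methods}, SMAI J. Comput. Math. 3 (2017).

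\bibitem{DK} F. Dai and E. Kosov, \emph{Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$}, arXiv:2612.13781.

\bibitem{DCh} M. Dolbeault and M. A. Chkifa, \emph{Randomized least-squares with minimal oversampling and interpolation in general spaces}, arXiv:2306.07435.

\bibitem{DCo} M. Dolbeault and A. Cohen, \emph{Optimal pointwise sampling for $L^2$ approximation}, J. Complexity 68 (2022).

\bibitem{FS} L. Finotti and M. Santacesaria, \emph{Stochastic generalized sampling}, arXiv:2605.23421.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{HG} T. Hrycak and K. Gr\"ochenig, \emph{Pseudospectral Fourier reconstruction with the modified inverse polynomial reconstruction method}, J. Comput. Phys. 229 (2010).

\bibitem{KU} D. Krieg and M. Ullrich, \emph{Approximation of functions: optimal sampling and complexity}, arXiv:2602.02066.

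\bibitem{LM} G. Lugosi and S. Mendelson, \emph{Sub-Gaussian estimators of the mean of a random vector}, Ann. Statist. 47 (2019).

\bibitem{Ma} A. Maurer, \emph{A vector-contraction inequality for Rademacher complexities}, Proc. ALT 2016.

\bibitem{MMWY} C. Musco, C. Musco, D. P. Woodruff and T. Yasuda, \emph{Active linear regression for $\ell_p$ norms and beyond}, arXiv:2111.04888.

\bibitem{RR} V. Reis and T. Rothvoss, \emph{Linear-size $\ell_1$ sparsifiers}, arXiv:2606.28147.

\bibitem{Ro} T. Rothvoss, \emph{Constructive discrepancy minimization for convex sets}, SIAM J. Comput. 46 (2017).

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{sec:appendix}

In the first lemma, $\mathcal Z$ is a compact metric space, all functions on it are continuous, and all sums are finite. The signs $\eps_i\in\{\pm1\}$ and $\beps_i\in\{\pm1\}^d$ are uniform and independent of each other and of everything else.

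\begin{lemma}\label{tools}
\begin{enumerate}[(i)]
\item If $g$ is a standard real Gaussian vector and $\phi$ is real-valued and $\lambda$-Lipschitz, then $\log\E e^{\phi(g)}\le\E\phi(g)+\lambda^2/2$, and $\P(\phi(g)\le\E\phi(g)-t)\le e^{-t^2/(2\lambda^2)}$ for $t\ge0$.
\item If $\psi_i\colon\mathcal Z\to\R$ are independent random functions with $\E\|\psi_i\|_\infty<\infty$, then
\[
\E\sup_Z\sum_i(\psi_i(Z)-\E\psi_i(Z))\le2\,\E\sup_Z\sum_i\eps_i\psi_i(Z).
\]
\item If $\psi_i\colon\mathcal Z\to\R$ and $\phi_i\colon\mathcal Z\to\R^d$ are deterministic and $|\psi_i(Z)-\psi_i(Z')|\le\|\phi_i(Z)-\phi_i(Z')\|$ for all $Z,Z'$, then
\[
\E\sup_Z\sum_i\eps_i\psi_i(Z)\le\sqrt2\,\E\sup_Z\sum_i\beps_i\cdot\phi_i(Z).
\]
\item Let $\Xi$ be a function of $N$ independent variables that changes by at most $1/N$ when one of them is changed. Then $\P(\Xi\ge\E\,\Xi+t)\le e^{-2Nt^2}$ for $t\ge0$.
\item A finite-dimensional Gaussian vector $Y$, with any mean, satisfies $\P(\|Y\|^2\ge\frac14\E\|Y\|^2)\ge3/16$.
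\end{enumerate}
\end{lemma}

\begin{proof}
Statements (i), (ii) and (iv) are Gaussian concentration, symmetrization and the bounded differences inequality; see \cite{BLM}. Statement (iii) is Maurer's vector contraction inequality \cite{Ma}. For (v), each real coordinate satisfies $\E Y_i^4\le3(\E Y_i^2)^2$. Minkowski's inequality gives $\E\|Y\|^4\le3(\E\|Y\|^2)^2$, and the Paley--Zygmund inequality concludes the proof.
\end{proof}

\begin{lemma}\label{balls}
Let $k\ge2$. Suppose that in a family of closed balls of a finite-dimensional Euclidean space, any $k$ members, not necessarily distinct, have a common point. Then the whole family has a common point once all radii are multiplied by $\sqrt{k/(k-1)}$.
\end{lemma}

\begin{proof}
By compactness we may assume that the family is finite, with centers $c_i$ and radii $\rho_i$. Let $\lambda$ be a probability vector on the indices, and put $c_\lambda=\sum_i\lambda_ic_i$. Draw $i_1,\dots,i_k$ independently from $\lambda$, and let $\bar c$ be the mean of the chosen centers. The mean minimizes the sum of squared distances, and the chosen balls meet, so
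\[
\sum_t\|c_{i_t}-\bar c\|^2\le\sum_t\rho_{i_t}^2 .
\]
Taking expectations gives $(k-1)\sum_i\lambda_i\|c_i-c_\lambda\|^2\le k\sum_i\lambda_i\rho_i^2$. Apply the minimax theorem, with $x$ ranging over the convex hull of the centers:
\[
\min_x\max_i\Big(\|x-c_i\|^2-\frac{k\rho_i^2}{k-1}\Big)=\max_\lambda\sum_i\lambda_i\Big(\|c_\lambda-c_i\|^2-\frac{k\rho_i^2}{k-1}\Big)\le0.\qedhere
\]
\end{proof}

\end{document}
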